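# Sharp limits on the predictive value of best reply cycles for memoryless logit players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pangallo, Heinrich and Farmer found that the share of best reply cycles in a random game predicts how often learning fails to converge. They suggested extending this to players who sometimes accept a nearly optimal reply. Here we determine how far the prediction extends for players who start from a fixed move and take turns giving logit replies, without memory, at precision $\beta=N^b$. The game has $N\to\infty$ moves per player and Gaussian payoffs with correlation $\Gamma$. For $0<\Gamma<1/3$ the share of cycles tends to one, yet an imprecision that vanishes as a power of $N$ restores convergence. Players who observe single moves reach a pure Nash equilibrium in fewer than $N$ steps if $b<2\Gamma/(1+\Gamma)$. Above this threshold they need stretched-exponential time, whose exponent we find exactly. Players who observe mixed strategies have a lower threshold, also explicit. Below it they converge to a logit equilibrium in which one player is essentially pure and the other mixes over several nearly tied replies. Above it they cycle forever.

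---

A long cycle of best replies rests on many comparisons between payoffs, and some of these are bound to be close. A player who cannot tell two close payoffs apart may leave the cycle, but may then fall into another one. How precise must players be for cycles to keep them away from equilibrium?

The question comes from Pangallo, Heinrich and Farmer [1]. They measured the size of best reply cycles relative to fixed points, and showed by simulation that this number predicts non-convergence of six learning algorithms. They attributed much of the remaining error to *quasi-best replies*, moves that pay almost as much as the best one. They proposed studying these through noisy versions of best reply dynamics. Mungo [2] explored the idea numerically with a logit Markov chain.

Here we answer the question in the limit of many moves, for players who reply only to their opponent's last choice. We use the Gaussian ensemble of [1] and focus on weakly cooperative games, with payoff correlation between $0$ and $1/3$. These games have many pure equilibria, but cycles dominate their best reply structure. We find the smallest payoff tolerance that makes a pure equilibrium reachable, whatever rule selects among the tolerated replies. We then find the critical precision of logit players under both information conditions of [1], online and batch. All three exponents come with matching lower and upper bounds.

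The closest rigorous results concern exact best replies. With independent payoffs these reach an equilibrium with probability asymptotic to $\sqrt{\pi/N}$ [3], and the longest cycle has length of order $\sqrt N$ [4]. At the other extreme, unrestricted better replies almost always find a pure equilibrium if one exists [5]. Positive Gaussian correlation makes the number of pure equilibria diverge [6]. In a different model, where a fixed fraction of the payoffs coincide, best replies converge [7]. The existence of approximate pure equilibria is studied in [8], and Galla and Farmer [9] study learning with memory by methods from physics. Logit dynamics and logit equilibria are classical [10–12]. To our knowledge, neither the thresholds below nor the attractor in Theorem 3 have been described before.

## Results

### Quasi-best replies

Row and Column have $N$ moves each, which we regard as $2N$ distinct objects. Write $U(u|v)$ for the payoff of playing $u$ against the opposing move $v$, and $U(u|z)=\sum_v z(v)U(u|v)$ against a mixed strategy $z$. The two payoffs in each cell are standard Gaussians with correlation $\Gamma\in(-1,1)$. Different cells are independent. Play starts from a fixed move $v_0$ and the players alternate.

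**Table 1. Terminology**

| Term | Meaning |
|---|---|
| $w$-best reply | Move whose payoff is within $w$ of the best available payoff |
| Logit reply $\Lambda(z)$ | Mixed strategy giving $u$ a probability proportional to $e^{\beta U(u\vert z)}$ |
| Online dynamics | The move $v_t$ is drawn from $\Lambda(v_{t-1})$ |
| Batch dynamics | $z_0$ is the pure strategy $v_0$, and $z_t=\Lambda(z_{t-1})$ |

The two dynamics are the noisy and deterministic Experience-Weighted Attraction rules of [1], with complete memory loss and alternating turns. Throughout,
$$\beta=N^b,\qquad \theta=\frac{1-\Gamma}{1+\Gamma},\qquad 1-\theta=\frac{2\Gamma}{1+\Gamma},$$
with $b>0$ and $\Gamma$ fixed. "With high probability" (w.h.p.) refers to $N\to\infty$. We say that $X=N^{a+o(1)}$ w.h.p. if $\log X/\log N\to a$ in probability.

The predictor of [1] is $\mathcal F=C/(C+n_1)$, where $C$ counts each player's moves on best reply cycles and $n_1$ counts pure Nash equilibria. Along a best reply path an equilibrium appears about once in $N^\theta$ steps, while the path runs into itself after about $\sqrt N$ steps. Cycles therefore win when $\theta>1/2$, which gives the baseline for our results.

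**Proposition 1.** *If $-1<\Gamma<1/3$, then w.h.p. best reply dynamics ends in a cycle of length $N^{1/2+o(1)}$, and $\mathcal F\to1$ in probability.*

Now let $w^*$ be the least $w$ for which some sequence of $w$-best replies leads from $v_0$ to a move belonging to a pure Nash equilibrium.

**Theorem 1.** *If $0<\Gamma<1/3$, then w.h.p. $w^*=N^{-(1-\theta)+o(1)}$.*

The lower bound applies to every rule that picks a $w$-best reply to the last move, even one that knows the whole game. To see where the exponent comes from, suppose $M$ moves have been reached. Near ties have created about $Mw$ side branches, and about $M^2/N$ branches have merged into moves already seen. Growth stops at $M\approx Nw$, and finding an equilibrium requires $M\approx N^\theta$.

### Online replies

Let $\tau$ be the first time at which $v_{\tau-1}$ and $v_\tau$ form a pure Nash equilibrium.

**Theorem 2.** *Let $0<\Gamma<1/3$. W.h.p. the online dynamics satisfies*
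$$\tau=N^{\theta+o(1)}\quad\text{if } b<1-\theta,\qquad\qquad \tau=\exp\!\big(N^{\,b-(1-\theta)+o(1)}\big)\quad\text{if } b>1-\theta .$$
*In both cases it then stays at that equilibrium for at least $\exp(N^{b-o(1)})$ steps.*

Below the threshold the exponent of $\tau$ does not depend on $b$. It is the same as if the players never revisited a move.

### Batch replies

The batch dynamics is deterministic, so it cannot leave a cycle by chance. It converges through another mechanism.

Suppose Row plays $u$ and Column's $K$ best replies are tied to within $1/\beta$. This has probability about $\beta^{-(K-1)}$. Each of these replies pays Column about $L=\sqrt{2\log N}$, and so pays Row about $\Gamma L$. Against their even mixture, Row's best alternative earns only about $L/\sqrt K$. If $\Gamma\sqrt K>1$, Row keeps playing $u$. Otherwise she needs a favorable fluctuation as well. Adding the exponents of these two events gives
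$$c_K=b(K-1)+\frac{(1-\Gamma\sqrt K)_+^2}{1-\Gamma^2},\qquad c=\min_{K\ge1}c_K, \tag{1}$$
where $x_+=\max(x,0)$. Note that $c_1=\theta$.

**Theorem 3.** *Let $-1<\Gamma<1$ and $b>0$. W.h.p. the batch dynamics behaves as follows.*

*(a) If $c<1/2$, both strategies converge to an attracting fixed point, and come within $1/N$ of it after $N^{c+o(1)}$ steps. Up to an error $o(1)$, one limit strategy is a pure move $u$ and the other is a mixture $y$ of the $K$ best replies to $u$. Here $K$ attains the minimum in (1), and $\|y\|_2\le\max(\Gamma,K^{-1/2})+o(1)$.*

*(b) If $c>1/2$, the dynamics converges to an attracting periodic orbit of minimal period $N^{1/2+o(1)}$.*

Distances between strategies are measured in $\ell_1$. The limit in (a) is a logit equilibrium, so no player can gain more than $(\log N)/\beta$ by deviating. If $\Gamma<1/3$, then $K\ge2$ and $\|y\|_2\le 2^{-1/2}+o(1)$. The limit is then far from every fixed point of the best reply structure.

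### Predictive value

For $0<\Gamma<1/3$ the best reply structure predicts non-convergence with probability tending to one. By Theorems 2 and 3, the players nevertheless converge in fewer than $N$ steps when $b$ is below
$$b_{\rm online}=\frac{2\Gamma}{1+\Gamma},\qquad b_{\rm batch}=\max_{K\ge2}\frac1{K-1}\left[\frac12-\frac{(1-\Gamma\sqrt K)_+^2}{1-\Gamma^2}\right], \tag{2}$$
respectively. Above these values the prediction holds, for a stretched-exponential time in the online case and forever in the batch case.

| $\Gamma$ | 0.1 | 0.2 | 0.3 | $\uparrow 1/3$ |
|---|---|---|---|---|
| $b_{\rm online}$ | 0.182 | 0.333 | 0.462 | 0.500 |
| $b_{\rm batch}$ | 0.010 | 0.046 | 0.136 | 0.186 |

Taking $K\ge\Gamma^{-2}$ shows that $b_{\rm batch}>0$. The inequality $\frac12-(1-x)_+^2\le x^2$ gives $b_{\rm batch}\le2\Gamma^2<b_{\rm online}$. So for every such $\Gamma$ there is a range of precisions in which online players converge quickly while their deterministic approximation cycles forever.

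For $\Gamma\le0$ we have $c\ge1$, and Theorem 3 confirms the prediction for batch players at every $b>0$.

## Discussion

Best reply cycles dominate on both sides of $\Gamma=0$, but for batch players they have different consequences. When $\Gamma\le0$, cycling survives every polynomially small imprecision. When $0<\Gamma<1/3$, it survives only above a critical precision. The statistic $\mathcal F$ tends to one in both cases.

Pangallo et al. scale $\beta$ as $\sqrt N$ for an unrelated reason, to avoid a fixed point at the center of the simplex. By Theorem 2 this is the smallest power of $N$ at which online players are slow throughout $0<\Gamma<1/3$. At that precision they need $\exp(N^{(1-3\Gamma)/(2+2\Gamma)+o(1)})$ steps.

Our results concern exponents. We have not estimated how large $N$ must be for them to show in simulations, and we do not treat the critical values of $b$ themselves. We also do not treat memory or mixed initial conditions, both of which are present in the simulations of [1]. Whether the attractor of Theorem 3 is still reached by players with memory is open.

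## Materials and Methods

Full proofs are given in the Supplementary Information. Section S1 collects Gaussian estimates. Section S2 determines how fast online players discover new moves when payoffs are independent. It uses weighted path counts, a technique familiar from random walks on sparse digraphs [13]. Section S3 transfers the result to correlated payoffs by a coupling. Section S4 compares the batch dynamics with a version that may not reuse moves. Ashkenazi-Golan, Mergoni Cecchelli and Plumb [14] use a similar auxiliary process for exact best replies.

We write $x\lesssim y$ for $x\le N^{o(1)}y$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. The standard Gaussian density and upper tail are $\varphi$ and $\bar\Phi$. The norm $\|\cdot\|$ is Euclidean.

---

# Supplementary Information

## S1. Gaussian estimates

Put $L=\sqrt{2\log N}$ and $p=(\log N)^2/N$, and define $h$ by $\bar\Phi(h)=p$. Standard tail estimates give $h<L$, $h\sim L$ and $N\bar\Phi(L)\to0$. Both $\varphi(h)$ and $\bar\Phi(L)$ equal $N^{-1+o(1)}$. The sum of the two payoffs in a cell has variance $2+2\Gamma$, so both payoffs exceed $h$ with probability at most
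$$q:=e^{-h^2/(1+\Gamma)}=N^{-1-\theta+o(1)}.$$

**Lemma S1.** *Let $g_1\ge g_2\ge\dots$ be the order statistics of $n\in[N/2,N]$ independent standard Gaussians. Let $w=N^{-a+o(1)}$ with $a>0$.*

*(i) Except with negligible probability, $h+2w<g_1\le\log N$. Also $g_1\le L$ w.h.p., and the density of $g_1$ on $[h,\infty)$ is $\lesssim1$.*

*(ii) $P(g_1-g_K\le w)\le(2w\log N)^{K-1}$, up to a negligible term independent of $K$. For fixed $K$ this probability is $\gtrsim w^{K-1}$.*

*Proof.* For (i), use $\bar\Phi(h+2w)\ge p/2$, union bounds, and the density bound $N\varphi(h)$.

For (ii), the variables $e_k=-\log\bar\Phi(g_k)$ are exponential order statistics, so $P(e_1-e_K\le x)=(1-e^{-x})^{K-1}$. The derivative of $-\log\bar\Phi$ is at most $2\log N$ on $(-\infty,\log N]$, which gives the upper bound. It is at least $1$ on $[1,\infty)$, and $g_K<1$ has negligible probability for fixed $K$. This gives the lower bound. ∎

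## S2. Discovery of moves with independent payoffs

**Proposition S2.** *Let $\Gamma=0$, $1/2<m<1$ and $M=\lceil N^m\rceil$. Let $T_M$ be the first time at which the online dynamics has visited $M$ distinct moves. The following hold w.h.p.*

*(a) For fixed $\eta>0$ and $w=N^{m-1-\eta}$, fewer than $M$ moves can be reached from $v_0$ by $w$-best replies.*

*(b) If $b<1-m$, then $T_M\le3M$.*

*(c) If $b\ge1-m$, then $\log T_M\le N^{b+m-1+o(1)}$.*

### S2.1 Proof of (a)

Starting from $v_0$, open discovered moves one at a time by revealing their $w$-best replies. Stop after $M$ openings, or when no unopened discovered move is left. Let $E$ count the revealed replies that are not best replies. Let $Z$ count the openings whose best reply is an already opened move. By Lemma S1, $\mathbb E E\lesssim Mw$, so $E=o(M^2/N)$ w.h.p.

Suppose that $M$ openings occur, of $r$ rows and $r'$ columns. At most $1+M+E-Z$ moves are discovered, so $Z\le E+1$. Every opened move except $v_0$ is a revealed reply to an opened move, so $|r-r'|\le E+1$. Hence $rr'\ge M^2/5$.

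Given the past, an opening contributes to $Z$ with probability equal to the number of opened opposing moves divided by $N$. These probabilities sum to $A=rr'/N\ge M^2/(5N)$. Along the exploration $\exp((1-e^{-1})A-Z)$ is a supermartingale. Since $M^2/N\to\infty$, the probability that $A\ge M^2/(5N)$ and $Z\le M^2/(10N)$ tends to zero. So w.h.p. there are fewer than $M$ openings. ∎

### S2.2 Weighted walks

In case (b) set $\beta'=\beta$. In case (c) set $\beta'=N^{1-m-\eta}$ for a small fixed $\eta>0$. Choose $\zeta>0$ so small that
$$\ell=\lceil\beta'N^\zeta\rceil\quad\text{satisfies}\quad\varepsilon:=M\ell/N\le N^{-\zeta}.$$
In particular $\ell\le M$.

The *arrow* $(v,k)$ points from $v$ to its $k$-th best reply. Its *weight* is the logit probability of that reply at precision $\beta'$. The weight of a walk is the product of the weights of its arrows. Given the sorted payoffs against every move, the heads of the arrows from each move form an independent uniform permutation.

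Let $H$ consist of the first $2M$ distinct arrows used by the dynamics. Condition on the sorted payoffs and on the heads of a fixed set $P$ of at most $\ell$ arrows. When an arrow outside $P$ is first used, its head is uniform on at least $N/2$ moves. Therefore:

> $(*)$ For a fixed set $Q$ of moves, the number of arrows of $H\setminus P$ with head in $Q$ is stochastically dominated by $\mathrm{Bin}(2M,2|Q|/N)$.

An arrow of $H$ is a *collision* if its head had already been visited when the arrow was first used. The same uniformity shows that the expected number of collisions is at most $8M^2/N$. Let $d(v)$ count the collisions with head $v$. We bound the weight of three kinds of walks.

**Lassos.** A *lasso* is a walk of length at most $\ell$ that ends at its first repeated move. Let $\lambda(v)$ be the total weight of the lassos starting at $v$. Revealing heads along the walk gives $\mathbb E\lambda(v)\le\ell^2/N$. Those that end at $v$ have expected total weight at most $\ell/N$.

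Condition on a particular lasso from $v\ne v_0$, and let $D$ count the arrows of $H$ outside it with head $v$. If the lasso ends at $v$, then $d(v)\le D$. Otherwise $d(v)=(D-1)_+\le\binom D2$. For $v=v_0$ we have $d(v)\le D+1$. By $(*)$,
$$\mathbb E\sum_v d(v)\lambda(v)\le2N\left(\frac{\ell}{N}\cdot\frac{4M}{N}+\frac{\ell^2}{N}\cdot\frac{8M^2}{N^2}\right)+\frac{2\ell^2}{N}=O(\varepsilon).$$

**Crowded paths.** A *path* is a walk of length between $0$ and $\ell$ without repeated moves. It is *crowded* if at least $R$ arrows of $H$ outside it have their heads on it. Let $W_1$ be the total weight of crowded paths. All paths together weigh at most $2N(\ell+1)$. So for a large constant $R$, $(*)$ gives
$$\mathbb EW_1\le2N(\ell+1)(8\varepsilon)^R\le N^{-3}.$$

**Uncrowded paths.** Walk backwards from the end of an uncrowded path in $H$, choosing uniformly among the incoming arrows of $H$. The path is traced with probability at least $2^{-R}$, because $1+a\le2^a$ for integers $a\ge0$. Thus $H$ contains at most $2N(\ell+1)2^R\le N^2$ uncrowded paths.

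Let $W_2$ be the total weight of those of length exactly $\ell$. The squared weights of the arrows from one move sum to at most the largest weight. That weight is at most $e/(1+e)$ when the top two payoffs are within $1/\beta'$. By Lemma S1 the sum has mean at most $1-N^{-o(1)}/\beta'$. Weights at distinct moves are independent, so the squared weights of all paths of length $\ell$ have expected sum at most
$$2N\big(1-N^{-o(1)}/\beta'\big)^\ell,$$
which is negligible. By Cauchy–Schwarz, $\mathbb EW_2$ is negligible too.

Since $\sum_vd(v)\le2M$, the three estimates give
$$\mathbb E\sum_v d(v)\big(\lambda(v)+W_1+W_2\big)\to0. \tag{S1}$$

### S2.3 Proofs of (b) and (c)

W.h.p. there are fewer than $M$ collisions, so the dynamics has visited $M$ moves by the time it has used all of $H$. It suffices to bound that time. After a new arrow that is not a collision, the next arrow is necessarily new.

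*(b)* Consider the moment just after a collision at $v$. A walk of length $\ell$ either begins with a lasso or is a path. Given the game and the past, the probability that the next $\ell$ arrows are all old is the total weight of the corresponding walks. This is at most $\lambda(v)+W_1+W_2$. By (S1), w.h.p. no collision is followed by $\ell$ old arrows. The time needed is then at most $2M$ plus $\ell$ times the number of collisions. The second term has mean at most $8\varepsilon M=o(M)$. ∎

*(c)* By (S1), w.h.p. $\lambda(v)+W_1+W_2\le1/2$ at the head $v$ of every collision. Let $H_0\subseteq H$ be the arrows used so far. Start a walk with precision $\beta'$ at such a $v$. Stop it when it leaves $H_0$, repeats a move, or completes $\ell$ steps. With probability at least $1/2$ it follows an uncrowded path in $H_0$ and then takes an arrow outside $H_0$. There are at most $N^3$ such walks, so one has weight at least $1/(2N^3)$.

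Since $\sum_u e^{\beta U(u|v)}\le(\sum_u e^{\beta'U(u|v)})^{\beta/\beta'}$, an arrow of weight $\pi$ has probability at least $\pi^{\beta/\beta'}$ at precision $\beta$. The actual dynamics therefore follows this walk with probability at least $\rho=(2N^3)^{-\beta/\beta'}$.

The arrows that are not collisions form a tree, so any $2M+1$ steps inside $H_0$ include a collision arrow. Hence a new arrow is used within $3M+1$ steps with probability at least $\rho$, as long as every collision head has an exit walk of length at most $\ell$ and probability at least $\rho$. This condition depends only on the game and the past, and w.h.p. it never fails. The expected time until it fails or $H$ is complete is $O(M^2/\rho)$. So w.h.p. $\log T_M\lesssim\beta/\beta'=N^{b+m-1+\eta}$, and $\eta$ was arbitrary. ∎

## S3. Proofs of Theorems 1 and 2

Let $0<\Gamma<1/3$, so that $1/2<\theta<1$. Fix $\eta>0$ with $\theta-\eta>1/2$ and $5\eta<1-\theta$. For Theorem 2 we also require $5\eta<\min(b,|b-1+\theta|)$. Put
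$$M=\lceil N^{\theta+\eta}\rceil,\qquad W=N^{-3\eta}.$$

### S3.1 The coupling

We build the *real game*, with correlation $\Gamma$, together with a *free game*, with correlation $0$. Independently for each cell, take independent standard Gaussians $X^\circ,Y^\circ,\xi$ and define $(X,Y)$ as follows.

- If $X^\circ>h$, set $X=X^\circ$ and $Y=\Gamma X+\sqrt{1-\Gamma^2}\,\xi$.
- If $X^\circ\le h$, draw $(X,Y)$ from the correlated Gaussian law conditioned on $X\le h$, independently of $\xi$ and of the value of $X^\circ$. Couple it with $Y^\circ$ so that $\max(Y,h)=\max(Y^\circ,h)$ except with probability $O(q)$.

The second step is possible because the two laws of the maximum are at total variation distance at most $2(q+p^2)=O(q)$. Overall, $(X,Y)$ is a standard Gaussian pair with correlation $\Gamma$.

An *exploration* visits at most $M$ moves, one at a time. It chooses each new move using the free payoffs against previously visited moves and independent noise. Afterwards, list the unvisited moves in a fixed order. In each cell, the payoff against the earlier move is $X$ in the real game and $X^\circ$ in the free game. The payoff against the later move is $Y$ and $Y^\circ$, respectively.

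Each cell is oriented before any of its variables is examined, and both pair laws are symmetric. So each game has the required law and is independent of the noise.

Say that a visited move $u$ *lists* $v$ if the free payoff of $v$ against $u$ exceeds $h$. A cell is *double*, with source $u$ and target $v$, if $u$ is the earlier move, $u$ lists $v$, and $Y>h$. Each visited move is the source of at most $Nq$ double cells in expectation.

**Lemma S3.** *For any exploration the following hold w.h.p.*

1. *The best free payoff against each visited move exceeds $h+2W$.*
2. *The two games have the same payoffs above $h$ against visited moves, with one exception. In a double cell, the payoff of the source against the target exceeds $h$ only in the real game.*
3. *The source of a double cell has only one $W$-best reply in the free game.*
4. *The target of a double cell is listed by no visited move except its source.*
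5. *If the target is visited, the best free payoff against it differs from that cell's $Y$ by more than $W$.*

*Proof.* Condition on the noise, on the free payoffs against the moves visited so far, and on the variables $\xi$ in those cells. The free payoffs against the next move are then independent standard Gaussians. Item 1 follows from Lemma S1. For the other items we bound the expected number of violations.

Item 2 fails only if the coupling fails in a cell between visited moves, or if such a cell has both $X^\circ>h$ and $Y^\circ>h$. The bound is $O(M^2q+MNp^2)\lesssim N^{\theta-1+2\eta}$.

For item 3, condition on the double cell. A violation requires the largest of the other $N-1$ payoffs to be within $W$ of the second largest, or of $X^\circ$. This has probability $\lesssim W$. The density bound in Lemma S1 gives the same estimate for item 5. Each item contributes $\lesssim MNqW\lesssim N^{-2\eta}$.

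For item 4, sum over the target and over the two visited moves, in either order. The bound is $M^2Nqp\lesssim N^{\theta-1+2\eta}$. All these bounds tend to zero. ∎

### S3.2 Lower bounds

Let $w=N^{\theta-1-2\eta}\le W$. Explore the moves reachable by $w$-best replies in the free game, stopping if $\lceil N^{\theta-\eta}\rceil$ are visited. By Proposition S2(a), w.h.p. the reachable set is exhausted first. W.h.p. there is no double cell, since $N^{\theta-\eta}Nq\to0$.

By items 1 and 2, the reachable set is then the same in the real game. A pure equilibrium containing a reachable move would have both its moves reachable and both its payoffs above $h$. It would be a double cell. Hence $w^*>w$, which is the lower bound in Theorem 1.

At each step the online dynamics picks a move that is not a $w$-best reply with probability at most $Ne^{-\beta w}$. If $b>1-\theta$, it follows that w.h.p.
$$\log\tau\ge\tfrac12\beta w=\tfrac12N^{b-(1-\theta)-2\eta}.$$

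### S3.3 Upper bounds

Generate logit choices by maximizing $\beta U(u|v_{t-1})+G_t(u)$, where the $G_t(u)$ are independent standard Gumbel variables. Use the same variables in both games. As the exploration, take the free dynamics up to time $T_M$.

By Proposition S2, w.h.p. $T_M\le T$, where $T=3M$ if $b<1-\theta$ and $\log T=N^{b-(1-\theta)+2\eta}$ if $b>1-\theta$. In both cases $\log(NT)=o(\beta W)$, so w.h.p. $|G_t(u)|<\beta W/2$ for all $u$ and all $t\le T$. Both dynamics then choose only $W$-best replies. They make the same choice wherever those replies and their payoffs agree.

Call a visited move *terminal* if it is the target of a double cell whose $Y$ exceeds the best free payoff against it. By items 1, 2 and 5, the $W$-best replies and their payoffs agree at all other visited moves. So the two dynamics coincide until they first reach a terminal move.

*A terminal move is reached.* Given the free game and the noise, the variables $\xi$ are still independent Gaussians. Each visited move other than $v_0$ was first entered from an earlier move that lists it, and these $M-1$ cells are distinct. W.h.p. the best free payoff is at most $L$ against at least half of these moves. Each of the cells has $Y>L$ with conditional probability at least
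$$\bar\Phi\left(\frac{L-\Gamma h}{\sqrt{1-\Gamma^2}}\right)=N^{-\theta+o(1)}.$$
Since $M\ge N^{\theta+\eta}$, w.h.p. some visited move is terminal.

*The first terminal move is reached at time $\tau$.* Let $v$ be this move and $u$ its source. By item 4 the dynamics enters $v$ from $u$. By item 3, and because $u$ is not terminal, $v$ is the only $W$-best reply to $u$ in the real game. By items 2, 4 and 5, $u$ is the only $W$-best reply to $v$. So they form a pure equilibrium. Conversely, any pure equilibrium between visited moves is a double cell with a terminal target, so none was met earlier.

Thus $\tau\le T$. W.h.p. none of the first $N^{\theta-\eta}$ visited moves is a source, so also $\tau\ge N^{\theta-\eta}-1$. After time $\tau$, the real dynamics leaves the equilibrium with probability at most $Ne^{-\beta W}$ per step. W.h.p. it therefore stays for $\exp(N^{b-4\eta})$ steps. As $\eta$ is arbitrarily small, Theorem 2 follows.

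Finally, take any $b<1-\theta$. W.h.p. $\tau\le N$, and each of the first $N$ steps is a $(3\log N)/\beta$-best reply. Hence $w^*\le3N^{-b}\log N$, which completes Theorem 1. ∎

## S4. Proofs of Theorem 3 and Proposition 1

### S4.1 A self-avoiding orbit

Put $w=(\log N)^2/\beta$. The *truncated reply* is the logit reply restricted to the $w$-best replies and renormalized. Let $\hat z_0=z_0$. Let $\hat z_t$ be the truncated reply to $\hat z_{t-1}$ computed among *unused* moves only, that is, moves outside the earlier supports.

Write $S_t$ for the support of $\hat z_t$, and $m_t$ for the best unused payoff at step $t$. The step is *pure* if $|S_t|=1$. Run the construction for $T=\lceil N^{\min(c,1/2)+\eta}\rceil$ steps, where $\eta>0$ is small.

Step $t$ examines the cells joining $S_{t-1}$ to unused moves. None of them was examined before. So the payoffs of unused moves, divided by $\|\hat z_{t-1}\|$, are independent standard Gaussians given all cells examined earlier.

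Fix an integer $R>1/b$, and stop the construction if a support has more than $R$ elements. By Lemma S1, each step is impure with conditional probability $\lesssim w$, and has $|S_t|>R$ with conditional probability $\lesssim w^R$. Hence w.h.p., for all $t\le T$,
$$|S_t|\le R,\qquad h\|\hat z_{t-1}\|+w<m_t\le\|\hat z_{t-1}\|\log N, \tag{S2}$$
and any $R$ consecutive steps include a pure one. All upper bounds below refer to this event.

A *return* occurs at step $t$ if a used move $u\in S_s$ of the replying player has $U(u|\hat z_{t-1})\ge m_t-w$. It is *short* if $s=t-2$ and *long* otherwise. It is *clean* if $S_s=\{u\}$ and $u$ is the only $w$-best reply to $\hat z_{t-1}$ among all moves. Until the first return, the restriction to unused moves has no effect.

### S4.2 Short returns

Condition on the cells examined up to step $t-2$, and fix $u\in S_{t-2}$. For unused $v$, the pairs
$$\big(U(v|\hat z_{t-2})/\|\hat z_{t-2}\|,\ U(u|v)\big)$$
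are independent standard Gaussian pairs with correlation $\gamma=\Gamma\hat z_{t-2}(u)/\|\hat z_{t-2}\|$. Let $g_1\ge g_2\ge\dots$ be their first coordinates, and let $\bar g$ be the average of these under $\hat z_{t-1}$. Given the first coordinates,
$$V:=\frac{U(u|\hat z_{t-1})}{\|\hat z_{t-1}\|}\quad\text{is Gaussian with mean }\frac{\gamma\bar g}{\|\hat z_{t-1}\|}\text{ and variance }1-\gamma^2. \tag{S3}$$
A return to $u$ requires $V>h$. If $\Gamma\le0$, this has probability at most $p$.

**Upper bound for $\Gamma>0$.** Fix $K\le R$ and $\mu\in[1,\sqrt K]$. On the event $|S_{t-1}|=K$, the density of $g_1$ at $aL\in[h,\log N]$ is at most
$$N\varphi(aL)\big[Nw\sqrt R\,\varphi(aL-w\sqrt R)\big]^{K-1}\lesssim w^{K-1}N^{-K(a^2-1)}.$$
If $\|\hat z_{t-1}\|\ge1/\mu$, the mean in (S3) is at most $\gamma\mu aL$. Multiplying by the Gaussian tail bound for $V>h$ gives $w^{K-1}N^{-f(a)+o(1)}$, where
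$$f(a)=K(a^2-1)+\frac{(1-\gamma\mu a)_+^2}{1-\gamma^2}.$$
The function $f$ is convex. Since $1-\gamma\mu\le1-\gamma^2$, we have $f'(1)\ge2K-2\gamma\mu\ge0$. Hence $f(a)\ge f(1)-o(1)$ for $a\ge h/L$. Moreover $f(1)$ is nonincreasing in $\gamma\in[0,\Gamma]$, because $\gamma<\mu$. Integrating over $g_1$,
$$P\big(V>h,\ |S_{t-1}|=K,\ \|\hat z_{t-1}\|\ge1/\mu\big)\lesssim N^{-b(K-1)-(1-\Gamma\mu)_+^2/(1-\Gamma^2)}. \tag{S4}$$
For $\mu=\sqrt K$ the condition on the norm is automatic, and the bound is $N^{-c_K}$.

Two kinds of short return are rarer, with probability $\lesssim wN^{-c}$ per step.

- *Step $t-2$ is impure.* This has probability $\lesssim w$, and (S4) holds conditionally on it.
- *$|U(u|\hat z_{t-1})-m_t|\le w$.* Given $V$ and $\hat z_{t-1}$, the variable $m_t/\|\hat z_{t-1}\|$ has density $\lesssim1$ on $[h,\infty)$.

**Lower bound when $c<1/2$.** Here $\Gamma>0$. Let $K$ minimize $c_K$, so that $K\le R$. Suppose step $t-2$ is pure, so that $\gamma=\Gamma$. By Lemma S1, with probability $\gtrsim w^{K-1}$,
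$$g_1-g_K\le\frac1{\beta\log N},\qquad g_1-g_{K+1}>w,\qquad g_K>h.$$
Then $\|\hat z_{t-1}\|=(1+o(1))/\sqrt K$. By (S3), $V>L$ has conditional probability $\gtrsim N^{-(1-\Gamma\sqrt K)_+^2/(1-\Gamma^2)}$. Given all this, $m_t\le L\|\hat z_{t-1}\|$ w.h.p. So each block of three steps contains a short return with probability $\gtrsim N^{-c}$, conditionally on the earlier steps.

### S4.3 Long returns

Let $\mathcal D$ record the sets $S_t$ and the payoffs $U(v|\hat z_{t-1})$ for $v\in S_t$ and $t\le T$. These data determine the orbit $\hat z_t$.

Take $v\in S_{t-1}$ and $s\le t-4$ with $t-s$ even. All that $\mathcal D$ says about the cells joining $v$ to $S_s$ is that $v$ was not selected at step $s+1$:
$$U(v|\hat z_s)<m_{s+1}-w.$$
By (S2), this constraint has probability at least $1-p$. Different pairs $(v,s)$ involve disjoint groups of cells, which remain independent given $\mathcal D$.

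For fixed $t$ there are at most $RT$ such constraints, and they hold together with probability at least $1/2$. So any event about the variables $U(u|\hat z_{t-1})/\|\hat z_{t-1}\|$, for these old moves $u$, has at most twice the probability it would have for independent standard Gaussians. A return requires one of them to exceed $h$. Summing over steps gives these expected counts.

| Event | Expected count |
|---|---|
| Long return | $\lesssim T^2/N$ |
| Long return to an impure $S_s$ | $\lesssim T^2w/N$ |
| Long return with payoff within $w$ of $m_t$ | $\lesssim T^2w/N$ |
| Two long returns at one step | $\lesssim T^3/N^2$ |
| Long return with $t-s\le N^{1/2-2\eta}$ | $\lesssim TN^{-1/2-2\eta}$ |

### S4.4 The first return

**Case $c<1/2$.** Take $\eta<\min(b,1/2-c)$. W.h.p. there is no long return. By Section S4.2, the first return is short and clean, and occurs between steps $N^{c-\eta}$ and $T$.

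The exponent in (S4) exceeds $c$ if $K$ is not a minimizer. It also exceeds $c$ if $1/\mu=\max(\Gamma,K^{-1/2})+\epsilon\le1$ for a fixed $\epsilon>0$. So, for small enough $\eta$, w.h.p. $K=|S_{t-1}|$ is a minimizer at the first return and $\|\hat z_{t-1}\|\le\max(\Gamma,K^{-1/2})+\epsilon$.

**Case $c>1/2$.** Take $\eta<\min(b/2,\,c-1/2,\,1/6)$. W.h.p. there is no short return. By the table, every long return is then clean and has $t-s>N^{1/2-2\eta}$.

It remains to show that a return occurs. W.h.p. all but $o(T)$ steps are pure and have $m_t\le L\|\hat z_{t-1}\|$. So there are of order $T^2$ pairs $(s,t)$ as in Section S4.3 with $S_s=\{u\}$, $S_{t-1}=\{v\}$ and $m_t\le L$. Each gives a return if $U(u|v)>L$. Given $\mathcal D$ these events are independent, and each has probability at least $\bar\Phi(L)-q\gtrsim1/N$. Since $T^2\ge N^{1+2\eta}$, w.h.p. one occurs.

In both cases the first return, from step $t$ to $S_s$, is clean. Reset $\hat z_t=\hat z_s$ and continue periodically. The result is an orbit of the unrestricted truncated reply map. It has period $t-s$, and consecutive pure steps are at most $R$ apart.

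### S4.5 Removing the truncation

Let $\delta=Ne^{-\beta w}$, which is negligible. Along the orbit, $\|\Lambda(\hat z_{j-1})-\hat z_j\|_1\le2\delta$. W.h.p. all payoffs have absolute value at most $\log N$. Differentiating the logit formula then bounds the $\ell_1$ operator norm of the derivative of $\Lambda$ at $z$ by
$$2\beta\log N\,\big(1-\|\Lambda(z)\|^2\big)\le\beta^2\big(1-\|\Lambda(z)\|^2\big).$$

Suppose step $j$ is pure and $\|z-\hat z_{j-1}\|_1\le\sqrt\delta$. Payoff differences change by less than $(\log2)/\beta$, so $\Lambda(z)$ puts mass at most $2\delta$ outside $S_j$. Thus $\Lambda(z)$ is within $4\delta$ of $\hat z_j$, and the derivative has norm at most $4\beta^2\delta$.

Now start within $4\delta$ of the orbit at a pure step. Until the next pure step the error is at most $4\delta(2\beta^2)^R\le\sqrt\delta$, and at that step it falls back to $4\delta$. The map between these two balls of radius $4\delta$ has Lipschitz constant at most $4\beta^{2R}\delta<1/2$.

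Composing over a period and applying the contraction principle, $z_j$ converges to an attracting periodic orbit. Both $z_j$ and, for $j\ge s$, that orbit stay within $\sqrt\delta$ of $\hat z_j$. The sets $S_0,\dots,S_{t-1}$ are disjoint. So the minimal period is $t-s$, and the dynamics first comes within $1/N$ of the periodic orbit at step $s$. Period two means that each player's strategy converges. Together with Section S4.4 this proves Theorem 3. ∎

### S4.6 Proof of Proposition 1

Let $\Gamma<1/3$ and take $b=1$, so that $c\ge\min(\theta,1)>1/2$. Since $Tw\lesssim N^{-1/2+\eta}$, w.h.p. every step is pure. The truncated orbit is then the best reply orbit, and it ends in a cycle of length $N^{1/2+o(1)}$. Hence $C\ge N^{1/2-o(1)}$.

W.h.p. every best reply payoff exceeds $h$, so $n_1$ is at most the number of cells with both payoffs above $h$. That number has mean at most $N^2q=N^{1-\theta+o(1)}$. As $1-\theta<1/2$, we get $n_1/C\to0$ and $\mathcal F\to1$ in probability. ∎
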